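# One cut or exponentially many: separations between spectral-gauge cut templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki, Demassey, and Sessa attach a cutting-plane method for semidefinite programming to every symmetric gauge. We determine how much the choice of gauge can matter on a single instance of order $n$. For any fixed $p\ne p'$ in $[1,\infty]$ and large $n$, we construct an instance that one spectral-$\ell_p$ cut solves exactly. On it, the $\ell_{p'}$ method needs $2^{\Omega(n)}$ cuts if $p'=1$, and $2^{n^2/\operatorname{polylog}n}$ cuts if $p'>1$. At inverse-polynomial relative tolerance, both exponents are optimal up to polylogarithmic factors. An exponential separation also holds, in each direction, between any two gauges that are not proportional on vectors with at most $n/8$ nonzero entries. Choosing the gauge adaptively from the iterates, or adding all eigenvalue cuts at once, can be exponentially worse than a fixed gauge. The instances are strictly feasible and have polynomially many linear constraints, with auxiliary variables. The bounds hold in exact arithmetic, from the linear or second-order cone relaxation, for every choice of master optimizers.

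## 1. Introduction

This paper concerns cutting-plane methods for the semidefinite program (SDP)

$$
\min\{\langle C,X\rangle:\ X\in\mathcal P_{\rm lin},\ X\succeq0\},\tag{1.1}
$$

where $\mathcal P_{\rm lin}$ is a polyhedron in the space $\mathbb S^n$ of real symmetric matrices. Kelley's method [10] relaxes the constraint $X\succeq 0$ and restores it gradually through cuts $\langle S,X\rangle\ge0$ with $S\succeq0$. An eigencut [15] builds the separator $S$ from a bottom eigenvector of the current iterate. A nuclear cut [3] uses the projector onto its negative eigenspace.

Sasaki, Demassey, and Sessa [16] place both in one family. Each symmetric gauge prescribes weights for the negative eigenvectors, and the gauges $\ell_1$, $\ell_2$, and $\ell_\infty$ give eigencuts, Frobenius cuts, and nuclear cuts. Extending [3], they bound the number of iterations by a quantity with exponent $n(n+1)/2$. Their comparisons suggest that no template is dominated by the others, and they propose adaptive gauge selection as a next step. This leaves open how far apart two gauges can be on the same instance, and whether an adaptive rule can keep up with the better one.

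The lower bounds we know of do not answer these questions. Nemirovski's example for Kelley's method (see [8, Ch. XV] and the version in [13, Sec. 3.3.2]) concerns a single oracle and uses an unfavorable choice among many master optimizers. Lower bounds on polyhedral approximation [5, 7] concern all objectives at once, whereas one cut can suffice for a given objective.

The closest phenomena occur outside semidefinite programming. Balcan et al. [2] and Turner et al. [18] construct integer programs on which only a narrow range of parameters works well, for branching rules and cut scoring respectively. Shah, Dey, and Molinaro [17] show that an extra cut can enlarge a branch-and-bound tree exponentially. Birge and Louveaux [4] compare aggregated and separate cuts in stochastic programming. In our setting every cut is dictated by the spectrum of the iterate, so a lower bound must control exponentially many eigendecompositions.

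**Our contributions.** Our first contribution is a separation theorem (Theorem 4.2). It gives an SDP that is solved by its first cut if the weights of that cut are close to a prescribed vector. If they are not, exponentially many cuts close less than 1% of the initial gap. Hence no gauge dominates another, provided the two are not proportional on vectors with at most $n/8$ nonzero entries (Corollary 5.3).

Our second contribution is the size of the separation. Fix $p\neq p'$, and let the ratio of the trace bound to the tolerance be a sufficiently large polynomial in $n$. For large $n$, the worst case over instances solved by one $\ell_p$ cut is as follows (Proposition 2.3 and Corollary 5.1).

| Template used | Cuts needed on some instance | Cuts that always suffice |
|---|---|---|
| eigencuts ($p'=1$) | $2^{\Omega(n)}$ | $2^{O(n\log n)}$ |
| $p'>1$, rank limit $k\ge2$ | $2^{nk/\operatorname{polylog}n}$ | $2^{O(nk\log n)}$ |
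| $p'>1$, no rank limit | $2^{n^2/\operatorname{polylog}n}$ | $2^{O(n^2\log n)}$ |

Thus, for Frobenius and nuclear cuts, the exponent $n(n+1)/2$ in [16] cannot be lowered to $n^{2-c}$ for any $c>0$. This remains true with the most favorable tie-breaking, on instances of polynomial size that one eigencut solves.

We then show that three natural strategies can lose an exponential factor against a fixed gauge. They are choosing the gauge from the iterates, choosing the standard template with the best next bound, and adding all eigencuts at once (Corollary 5.4 and Theorem 5.5).

**Organization of the paper.** Section 2 recalls the method and proves the upper bound. Section 3 constructs matrices whose negative eigenspaces run through a binary counter. Section 4 proves the separation theorem, and Section 5 applies it.

## 2. Notation and preliminaries

We write $[n]=\{1,\dots,n\}$, $e_i$ for the canonical vectors, $\mathbf 1$ for the all-ones vector, $\oplus$ for block-diagonal sums, and $\otimes$ for Kronecker products. Logarithms have base 2. *Polynomial* means at most $n^c$ for an absolute constant $c$.

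The initial relaxation $\mathcal A$ is one of the two cones implemented in [16]. The cone $\mathcal{SOC}$ consists of the matrices whose $2\times2$ principal submatrices are positive semidefinite (PSD). The larger cone $\mathcal{LP}$ is defined by $X_{jj}\ge0$ and $X_{jj}+X_{ll}\ge2|X_{jl}|$.

A symmetric gauge $\phi$ is a norm on $\mathbb R^n$ invariant under permutations and sign changes. Given a trace bound $T$ and a tolerance $\varepsilon$, iteration $i=0,1,\dots$ of the method of [16, Sec. 5] proceeds as follows.

1. Choose a minimizer $X^{(i)}$ of $\langle C,X\rangle$ over the matrices in $\mathcal P_{\rm lin}\cap\mathcal A$ that satisfy $\operatorname{tr}X\le T$ and the previous cuts. This is the *master problem*. Stop if $\lambda_{\min}(X^{(i)})>-\varepsilon$.
2. Let $-y_1\le\dots\le-y_s<0$ be the negative eigenvalues of $X^{(i)}$, with orthonormal eigenvectors $q_1,\dots,q_s$. Choose
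$$
z\in\operatorname{argmax}\{y^\top z:\ z\in\mathbb R^s_+,\ \phi(z,0,\dots,0)\le1\},\tag{2.1}
$$
and add the cut with separator $S=\sum_l z_lq_lq_l^\top$.

Scaling does not change a cut, so we rescale $z$ to have sum one and call it the vector of *weights*. Exchanging two coordinates in (2.1) shows that $y_l>y_{l'}$ implies $z_l\ge z_{l'}$. After reordering within ties, the weights therefore lie in

$$
\Delta_s:=\{z\in\mathbb R^s:\ z_1\ge\dots\ge z_s\ge0,\ \mathbf 1^\top z=1\}.
$$

Throughout, $0<\varepsilon\le1$ and arithmetic is exact. A statement about the number of cuts applies to every choice of optimizers, eigenvectors, and maximizers in (2.1).

**Definition 2.1 (Balanced gauge).** A gauge is *$k$-balanced* if, for $y=\mathbf 1\in\mathbb R^k$, every maximizer in (2.1) is a multiple of $\mathbf 1$.

At an iterate with exactly $k$ negative eigenvalues, all equal, such a gauge cuts with the projector onto the negative eigenspace. Every gauge is 1-balanced. For $1<p\le\infty$, the gauge $\ell_p$ is $k$-balanced for all $k$. The rank-limited gauge $\ell_p^{\langle k\rangle}$ of [16, Sec. 4.3] agrees with $\ell_p$ on vectors with at most $k$ nonzero entries. For $p>1$ it is therefore $k'$-balanced for all $k'\le k$.

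**Definition 2.2 (Regular instance).** An instance of (1.1) with trace bound $T$ is *regular* if the following hold.

- It has a positive definite feasible point and a unique optimal solution.
- $\mathcal P_{\rm lin}\subseteq\mathcal{SOC}\cap\{\operatorname{tr}X\le T\}$, and $T$ is polynomial.
- $\mathcal P_{\rm lin}$ is the projection of a polytope given by polynomially many rational inequalities.

Our benchmark is the packing argument of [3, 16], applied to factors of the separators in place of the iterates.

**Proposition 2.3 (Upper bound).** *A run whose separators have rank at most $k$ adds at most $(1+4knT/\varepsilon)^{nk}$ cuts, even if the gauge changes between iterations.*

*Proof.* Write the $i$-th separator as $V_iV_i^\top$ with $V_i\in\mathbb R^{n\times k}$ and $\|V_i\|_F=1$. Its first weight is at least $1/k$, so $\langle V_iV_i^\top,X^{(i)}\rangle\le-\varepsilon/k$. The entries of $X^{(i)}\in\mathcal{LP}$ have absolute value at most $T$, so its operator norm is at most $nT$. For $l<i$ we obtain

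$$
\varepsilon/k\le\langle V_lV_l^\top-V_iV_i^\top,X^{(i)}\rangle\le2nT\|V_l-V_i\|_F.
$$

The $V_i$ are thus $\varepsilon/(2knT)$-separated points of the unit ball of $\mathbb R^{nk}$. Comparing volumes gives the bound. ∎

## 3. Spectral counters

This section constructs the matrices that a slow run will visit. Order the words $a\in\{0,1\}^L$ lexicographically, and for $j\in[L]$ put

$$
a^j:=(a_1,\dots,a_{j-1},0,1,\dots,1).
$$

Note that $a^j<a$ exactly when $a_j=1$.

**Definition 3.1 (Spectral counter).** A *counter* of rank $k$, length $L$, and order $d$ is a family of rational matrices $Y_a\in\mathbb S^d$, $a\in\{0,1\}^L$, with the following properties. Here $\Pi_a$ is the orthogonal projector onto the negative eigenspace of $Y_a$.

- **(C1)** $Y_a$ has exactly $k$ negative eigenvalues, they are equal, and $(Y_a)_{11}=-1$.
- **(C2)** $\langle\Pi_b,Y_a\rangle\ge0$ whenever $b<a$.
- **(C3)** $\langle\Pi_{a^j},Y_a\rangle$ is zero if $a_j=1$ and negative if $a_j=0$.

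The counter is *efficient* if $L$, $d$, and the absolute values of the entries are polynomial, and $a\mapsto(Y_a,\Pi_a)$ is computable in polynomial time.

By (C2), $Y_a$ survives all earlier cuts. By (C3), once the first $j-1$ bits are fixed, a single cut forces bit $j$ to equal one.

### 3.1. Rank one

The first counter imitates the inequalities $\sum_{i:b_i=0}x_i\ge1$. These describe lexicographic intervals of the cube [11] and can be used to scan its points in order [6].

**Proposition 3.2 (Rank-one counter).** *For $1\le L\le n$ there is an efficient counter of rank one, length $L$, and order $L+1$.*

*Proof.* Define the vectors $v_a=(2L,\mathbf 1-a)$, $u_a=v_a/\|v_a\|_2^2$, and $w_a=(-1/(2L),a)$. Then

$$
w_a^\top v_b=|\{i:\ a_i=1,\ b_i=0\}|-1.\tag{3.1}
$$

In particular, $w_a+u_a$ is orthogonal to $v_a$. Hence

$$
\widetilde Y_a:=(w_a+u_a)(w_a+u_a)^\top-u_au_a^\top
$$

has exactly one negative eigenvalue, with eigenvector $v_a$. Moreover,

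$$
v_b^\top\widetilde Y_av_b=(w_a^\top v_b)\,(w_a^\top v_b+2u_a^\top v_b).
$$

Since $u_a^\top v_b\ge4L^2/(4L^2+L)\ge4/5$, the second factor is at least $3/5$. The sign is therefore that of (3.1), which is nonnegative for $b<a$ and equals $a_j-1$ for $b=a^j$.

Taking $b=\mathbf 1$ gives $(\widetilde Y_a)_{11}\le-3/(20L^2)$. The matrices $Y_a=\widetilde Y_a/|(\widetilde Y_a)_{11}|$ satisfy (C1)–(C3) and have entries of size $O(L^2)$. ∎

### 3.2. Higher rank

A projector of rank $k$ has room for about $nk$ bits. To use them, each $Y_a$ must meet up to about $nk$ equations in (C3) without acquiring further negative eigenvalues. The next lemma provides this freedom.

For a $t\times t$ array $E$, let $\nu(E)$ be the least value of $\sum_l\mu_l$ over all decompositions

$$
E=\sum_l\mu_lx_ly_l^\top,\qquad \mu_l\ge0,\quad \|x_l\|_\infty,\|y_l\|_\infty\le1.
$$

This norm bounds every entry of $E$ and is submultiplicative under entrywise products. For $j=(j',j'')\in[t]^2$, put $m_j=(e_{j'},e_{j''})\in\mathbb R^{2t}$.

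**Lemma 3.3 (PSD interpolation).** *Let $i\in[t]^2$ and $\nu(E)\le1/5$. There is a PSD matrix $K$, with entries of absolute value at most $6/5$, such that $Km_i=0$ and $m_j^\top Km_j=1-E_j$ for all $j\ne i$. It is computable in polynomial time from a rational decomposition of $E$ of total weight at most $1/5$.*

*Proof.* The array $A_{uv}=\frac12(-1-E_{uv}+E_{ui''}+E_{i'v})$ has a decomposition $\sum_l\mu_lx_ly_l^\top$ of weight at most $\frac12(1+\frac35)=\frac45$. Replace coordinate $i'$ of each $x_l$ and coordinate $i''$ of each $y_l$ by zero, and form the PSD matrix

$$
\sum_l\mu_l\binom{x_l}{y_l}\binom{x_l}{y_l}^{\!\top}.
$$

Its rows $i'$ and $t+i''$ vanish, and its diagonal entries are at most $4/5$. Raise diagonal entry $u$ to $1-E_{ui''}$ for $u\in[t]\setminus\{i'\}$. Raise diagonal entry $t+v$ to $1-E_{i'v}$ for $v\in[t]\setminus\{i''\}$. The resulting matrix $K$ is PSD.

If $j$ shares one coordinate with $i$, then $m_j^\top Km_j$ is the diagonal entry $1-E_j$. If $j=(u,v)$ shares none, it equals $(1-E_{ui''})+(1-E_{i'v})+2A_{uv}=1-E_{uv}$. ∎

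**Proposition 3.4 (Rank-$k$ counter).** *For all sufficiently large $n$ and $1\le k\le n/\log^9n$, there is an efficient counter of rank $k$, length at least $nk/\log^{11}n$, and order at most $n/8$.*

*Proof.* Let $L$ be the largest power of 4 not exceeding $nk/\log^{10}n$. Put $h=\log L$ and $t=\sqrt L$. Identify $j\in[L]$ with a pair $(j',j'')\in[t]^2$ by splitting the $h$ binary digits of $j-1$ into two halves.

The *level* of a word $a\ne\mathbf 1$ is the position of its last zero, so $a^j$ has level $j$. In this proof, $a$ and $b$ are words other than $\mathbf 1$, of levels $i$ and $j$ respectively. In particular $a=a^i$.

We will separate $a$ strongly from the other words of its own level, and weakly from the words of other levels. The weak terms will be small enough to be corrected exactly by Lemma 3.3.

*Step 1: encoding the words.* Justesen's codes [9] are computable in polynomial time and have rate and relative distance bounded below by positive constants. Pad the codewords to a length that is a power of 4, and turn them into unit sign vectors. For every dyadic interval $I\subseteq[L]$, this gives a map $\operatorname{enc}_I$ from $\{0,1\}^I$ to rational unit vectors of dimension $O(|I|)$. Distinct words have images at squared distance at least $\rho$, for an absolute rational constant $\rho\in(0,1]$.

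Let $\mathcal D_j$ be the partition of $[j-1]$ into maximal dyadic intervals. It has one interval for each binary digit 1 of $j-1$. Define a vector $\xi_a$ with one block for each dyadic interval $I$, equal to $\operatorname{enc}_I(a_I)$ if $I\in\mathcal D_i$ and to zero otherwise. Append a last block $L^{-2}a$. Then $\xi_a$ has dimension $O(Lh)$, and $\|\xi_a\|_2^2\le h+1$.

With $N_{ij}=|\mathcal D_i\triangle\mathcal D_j|$, we have

$$
\|\xi_a-\xi_b\|_2^2=N_{ij}+\sum_{I\in\mathcal D_i\cap\mathcal D_j}\|\operatorname{enc}_I(a_I)-\operatorname{enc}_I(b_I)\|_2^2+L^{-4}\|a-b\|_2^2.
$$

The word $a^j$ agrees with $a$ before position $j$, and with $b$ from position $j$ on. Consequently,

$$
\|\xi_a-\xi_{a^j}\|_2^2=N_{ij}+O(L^{-3}),\tag{3.2}
$$

$$
\|\xi_a-\xi_b\|_2^2\ge\|\xi_a-\xi_{a^j}\|_2^2+L^{-4}\quad\text{if }b\ne a^j,\tag{3.3}
$$

$$
\|\xi_a-\xi_b\|_2^2\ge\rho\quad\text{if }j=i\text{ and }b\ne a.\tag{3.4}
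$$

*Step 2: encoding the levels.* We use the polynomial designs of [14]. Take a prime $P\in[h^2,2h^2]$ and $t$ distinct polynomials over $\mathbb F_P$ of degree at most $h$ with zero constant term. Let $\chi_1,\dots,\chi_t\in\{0,1\}^{P^2}$ be the indicator vectors of their graphs. Two distinct graphs share between 1 and $h$ points.

The vectors $\alpha_j=(\chi_{j'}\otimes\chi_{j''})/P$ are rational unit vectors. For fixed $i$,

$$
\omega_{ij}:=(\alpha_i^\top\alpha_j)^2=x_{j'}y_{j''},
$$

where $x_{i'}=y_{i''}=1$ and all other coordinates of $x$ and $y$ lie in $[P^{-2},h^{-2}]$. We claim that, as an array indexed by $j$,

$$
\nu\big((\omega_{ij}N_{ij})_j\big)\le8/h.\tag{3.5}
$$

Since $N_{ii}=0$, we may replace $xy^\top$ by

$$
xy^\top-e_{i'}e_{i''}^\top=(x-e_{i'})y^\top+e_{i'}(y-e_{i''})^\top,
$$

which has $\nu$-norm at most $2h^{-2}$. Next, $N_{ij}=|\mathcal D_i|+|\mathcal D_j|-2|\mathcal D_i\cap\mathcal D_j|$. Here $|\mathcal D_j|$ is the sum of the $h$ digits of $j-1$. For each $I\in\mathcal D_i$, the condition $I\in\mathcal D_j$ prescribes some of those digits. The indicator of any condition prescribing digits has $\nu$-norm at most one. Hence $\nu((N_{ij})_j)\le4h$, and (3.5) follows.

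*Step 3: the negative eigenspaces.* Arrange $\xi_a$, padded with zeros, as an $r\times k$ matrix $\Xi_a$, where $r=O(1+Lh/k)$. Put $\delta=1/(kL^4)$ and

$$
B_a=\begin{pmatrix}\alpha_i\otimes I_k\\ \alpha_i\otimes\Xi_a\\ m_i\mathbf 1^\top\end{pmatrix},\qquad
V_a=\begin{pmatrix}I_k\\ \delta B_a\end{pmatrix},\qquad
G_a=(V_a^\top V_a)^{-1},\qquad \Pi_a=V_aG_aV_a^\top.
$$

The block row $R_a=(-\alpha_i^\top\otimes\Xi_a,\ \alpha_i^\top\otimes I_r,\ 0)$ satisfies $R_aB_b=(\alpha_i^\top\alpha_j)(\Xi_b-\Xi_a)$. Let $K_a$ be a PSD matrix with $K_am_i=0$, to be chosen in Step 4, and define

$$
H_a=\frac{2k}{\rho}R_a^\top R_a+(0\oplus K_a),\qquad
\widetilde Y_a=\delta^{-2}(0_k\oplus H_a)-\Pi_a.
$$

We have $H_a\succeq0$ and $H_aB_a=0$. So the only negative eigenvalue of $\widetilde Y_a$ is $-1$, with multiplicity $k$ and projector $\Pi_a$. With $g_b=\mathbf 1^\top G_b\mathbf 1>0$, expansion gives

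$$
\langle\Pi_b,\widetilde Y_a\rangle=g_b\big(m_j^\top K_am_j-1+D_a(b)\big),\tag{3.6}
$$

where

$$
D_a(b):=1-\frac{\langle\Pi_a,\Pi_b\rangle}{g_b}+\frac{2k\,\omega_{ij}}{\rho\, g_b}\operatorname{tr}\big(G_b(\Xi_b-\Xi_a)^\top(\Xi_b-\Xi_a)\big)
$$

does not depend on $K_a$.

Let $\theta=\delta^2(3k+h+1)=O(hL^{-8})$. Then $\delta^2\|B_b\|_F^2\le\theta$, so $(1-\theta)I\preceq G_b\preceq I$ and $(1-\theta)k\le g_b\le k$. Also,

$$
\|\Pi_b-(I_k\oplus0)\|_F^2=2(k-\operatorname{tr}G_b)\le2k\theta.
$$

Hence $\langle\Pi_a,\Pi_b\rangle=k-\frac12\|\Pi_a-\Pi_b\|_F^2$ lies in $[(1-4\theta)k,k]$. For large $n$, these estimates yield

$$
\Big|D_a(b)-\frac2\rho\,\omega_{ij}\|\xi_a-\xi_b\|_2^2\Big|=O(h\theta)\le L^{-6}.\tag{3.7}
$$

*Step 4: exact correction.* Define an array $E$ by $E_i=0$ and

$$
E_j=D_a(a^j)+L^{-6}(1-a_j)\qquad(j\ne i).
$$

By (3.2) and (3.7), $E_j=\frac2\rho\omega_{ij}N_{ij}+O(L^{-3})$. Decompose the main term as in (3.5), and the remainder entry by entry. This gives an explicit decomposition of weight $O(1/h)+O(L^{-2})\le1/5$.

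Let $K_a$ be given by Lemma 3.3. For $j\ne i$, equation (3.6) becomes

$$
\langle\Pi_b,\widetilde Y_a\rangle=g_b\big(D_a(b)-D_a(a^j)-L^{-6}(1-a_j)\big).
$$

For $b=a^j$ this has the sign required in (C3). For $b\ne a^j$ it is nonnegative, because (3.3), (3.7), and $\omega_{ij}\ge P^{-4}$ give

$$
D_a(b)-D_a(a^j)\ge2P^{-4}L^{-4}-2L^{-6}\ge L^{-6}.
$$

For $j=i$, expression (3.6) equals $-k$ if $b=a$. Otherwise it is positive, since $D_a(b)\ge2-L^{-6}$ by (3.4) and (3.7). Thus (C2) and (C3) hold for all words other than $\mathbf 1$.

Finally, $(\widetilde Y_a)_{11}=-(G_a)_{11}\le-1/2$. Divide $\widetilde Y_a$ by the absolute value of this entry, and keep only the words with $a_1=0$. This gives a counter of length $L-1\ge nk/\log^{11}n$ and order

$$
k+P^4(k+r)+2t=O(h^8k+h^9L/k)=O(n/\log n).
$$

All matrices are rational, have polynomially bounded entries, and are computed from $a$ in polynomial time by the formulas above. ∎

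### 3.3. Realization by a linear program

The next result turns a counter into a polytope with a cost coordinate. Part (ii) is a dual certificate that $Y_a$ is the only optimum once the cuts $\Pi_b$, $b<a$, are present.

**Proposition 3.5 (Counter polytope).** *Given an efficient counter, one can construct in polynomial time a rational number $\Lambda>0$ and a system of linear inequalities whose solution set is bounded and projects onto a polytope $\mathcal Q\subseteq\mathbb S^d\times[0,1]$ with the following properties.*

1. *Every $(Y,c)\in\mathcal Q$ has $Y_{11}=-1$ and polynomially bounded entries. For each word $a$, the polytope contains a point $(Y_a,c_a)$.*
2. *For each $a$ there is a nonnegative combination $Z_a$ of the projectors $\Pi_b$, $b<a$, such that $\operatorname{tr}Z_a\le\Lambda$ and*
$$
c-\langle Z_a,Y\rangle\ge c_a\qquad\text{for all }(Y,c)\in\mathcal Q,
$$
*with equality only if $Y=Y_a$.*

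We refer to these two properties as (i) and (ii). The proof is in Appendix A.

## 4. The separation theorem

We now place a test of the first cut in front of the counter. It is convenient to run the method on a polytope $\mathcal P$ of pairs $(X,c)$, minimizing the cost $c$ and generating cuts from $X$, with no initial relaxation. The following lemma returns to the form (1.1).

**Lemma 4.1 (Embedding).** *Let $\mathcal P\subseteq\mathbb S^{d'}\times[-2,\Gamma]$ be a polytope containing $(I,\Gamma)$, where $\Gamma>0$. Suppose that its matrices have operator norm at most $\beta$, and that $n\ge4(d'+1)$. Then an affine image of $\mathcal P$ defines a strictly feasible instance of (1.1), contained in $\mathcal{SOC}\cap\{\operatorname{tr}X\le n\beta\}$, on which the method has the same runs as on $\mathcal P$.*

*Proof.* Let $U\in\mathbb R^{n\times(d'+1)}$ have columns with disjoint supports, each consisting of four entries $1/2$. Map $(X,c)$ to

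$$
\widehat X=U\Big(X\oplus\frac{c+2}{\Gamma+2}\Big)U^\top+\beta(I-UU^\top).
$$

Take $C=uu^\top$, where $u$ is the last column of $U$. The objective is then an increasing affine function of $c$. The negative eigenpairs of $\widehat X$ are those of $X$, transported by $U$, so cuts and stopping tests correspond.

A unit vector $x$ with at most two nonzero entries has $\|U^\top x\|_2^2\le1/2$. Hence $x^\top\widehat Xx\ge\beta(1-2\|U^\top x\|_2^2)\ge0$, and $\widehat X\in\mathcal{SOC}$. Also $\operatorname{tr}\widehat X\le n\beta$. The initial relaxation and the trace bound $T=n\beta$ are therefore redundant. The image of $(I,\Gamma)$ is positive definite. ∎

We identify master optimizers by weak duality. Let $W$ be a nonnegative combination of the current separators, and let $v$ be the minimum of $c-\langle W,X\rangle$ over $\mathcal P$. If some point of $\mathcal P$ satisfies the cuts and has cost $v$, then the master value is $v$. Moreover, every master optimizer then minimizes $c-\langle W,X\rangle$ over $\mathcal P$.

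**Theorem 4.2 (One cut or exponentially many).** *Take a counter of rank $k$, length $L$, and order $d$ from Proposition 3.2 or 3.4. Let $s\ge2$ satisfy $4(d+s+1)\le n$. Fix rational data*

$$
s=y_1>\dots>y_s>0,\qquad\bar z\in\Delta_s,\qquad0<\gamma\le1/4.
$$

*There is a regular instance of order $n$ whose first iterate is unique and has negative eigenvalues $-y_1,\dots,-y_s$. If $z$ denotes the weights of the first cut, then the following hold.*

- **(a)** *If $\|z-\bar z\|_1\le\gamma$, the method stops after this cut, at the optimal solution.*
- **(b)** *If $\|z-\bar z\|_1\ge8\gamma$ and all later gauges are $k$-balanced, the method needs more than $2^L$ cuts. The first $2^L$ cuts close less than 1% of the gap between the first master value and the optimal value.*

*The instance is computable in time polynomial in $n$ and the encoding length of $(y,\bar z,\gamma)$. The data $C$, $T$, and $X^{(0)}$ do not depend on $\bar z$.*

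*Proof.* Put $\tau=2/(s+1)$ and $F=I_s-\tau\mathbf 1\mathbf 1^\top$. Then $F^2+\tau^2\mathbf 1\mathbf 1^\top=I_s$, so the vectors

$$
q_l=(\tau e_1,Fe_l)\in\mathbb R^d\oplus\mathbb R^s,\qquad l\in[s],
$$

are orthonormal. The eigenvalues of $F$ are $1$ and $(1-s)/(1+s)$, so $F^{-1}$ has operator norm at most 3. For $Y\in\mathbb S^d$ and $w\in\mathbb R^s_+$, define

$$
[Y,w]:=Y\oplus\tau^2F^{-1}\operatorname{diag}(w)F^{-1},\qquad\text{so that}\qquad q_l^\top[Y,w]\,q_l=\tau^2(Y_{11}+w_l).\tag{4.1}
$$

The second block is PSD, so $[Y,w]$ has the same negative eigenpairs as $Y$. We extend $\Pi_a$ and $Z_a$ by zeros.

Take $\mathcal Q$ and $\Lambda$ from Proposition 3.5, and put

$$
\mathcal U=\{u\in[-1,1]^s:\ \bar z^\top u\le-2\gamma\},\qquad\mu=\frac{606}{\tau^2\gamma},\qquad\Gamma=301+\Lambda+\mu.
$$

Let $X_0=-\sum_ly_lq_l q_l^\top$. Define $\mathcal P$ as the convex hull of the three points $(X_0,-2)$, $(0,300)$, $(I,\Gamma)$ and the polytope

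$$
\mathcal K=\Big\{\big([Y,\ \mathbf 1+\tfrac12(u-\sigma\mathbf 1)],\ c-\sigma\big):\ (Y,c)\in\mathcal Q,\ u\in\mathcal U,\ 0\le\sigma\le1\Big\}.
$$

Homogenizing the inequalities for $\mathcal K$, as in [1], describes $\mathcal P$ by polynomially many inequalities. Its matrices have a polynomial norm bound independent of $(y,\bar z,\gamma)$. We apply Lemma 4.1 and argue on $\mathcal P$.

Costs on $\mathcal K$ are at least $-1$, so the first iterate is $(X_0,-2)$. Its negative eigenvalues are distinct, so the first separator is $S=\sum_lz_lq_lq_l^\top$ with $z\in\Delta_s$. We have

$$
\operatorname{tr}S=1,\qquad\langle S,X_0\rangle\le-z_1y_1\le-1,\qquad\langle S,X\rangle=\frac{\tau^2}2(z^\top u-\sigma)\ \text{ on }\mathcal K.\tag{4.2}
$$

(a) For $u\in\mathcal U$ we have $z^\top u\le\bar z^\top u+\|z-\bar z\|_1\le-\gamma$. By (4.2), the cost minus $\mu\langle S,X\rangle$ is therefore at least $301$ on $\mathcal K$, at $(X_0,-2)$, and at $(I,\Gamma)$. It equals $300$ at $(0,300)$, which satisfies the cut. This point is the unique master optimizer, and it is PSD. Taking $z=\bar z$ shows that it is also the unique optimal solution of the SDP. Hence the instance is regular.

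(b) Let $v=\max_{u\in\mathcal U}z^\top u\le1$. If $\eta$ is the sign vector of $z-\bar z$, then

$$
u=\tfrac14\big(\eta-(\bar z^\top\eta)\mathbf 1\big)-2\gamma\mathbf 1
$$

belongs to $\mathcal U$ and has $z^\top u=\frac14\|z-\bar z\|_1-2\gamma\ge0$. Thus $0\le v\le1$.

Suppose that the current separators are, up to scaling, $S$ and the $\Pi_b$ with $b<a$. After the first cut, this holds for $a=(0,\dots,0)$. Consider the cost minus $\langle W,X\rangle$, where $W=Z_a+2\tau^{-2}S$.

- On $\mathcal K$, it equals $c-\langle Z_a,Y\rangle-z^\top u$. This is at least $c_a-v$, with equality only if $Y=Y_a$.
- At $(X_0,-2)$, it is at least $-2+2\tau^{-2}\ge5/2$, because $X_0\preceq0$ and $Z_a\succeq0$.
- At $(0,300)$ and $(I,\Gamma)$, it is at least $300$.

Now take the point of $\mathcal K$ with $(Y,c)=(Y_a,c_a)$ and $z^\top u=\sigma=v$. It satisfies all cuts by (C2) and (4.2), and its cost is $c_a-v\le1$. By weak duality, every master optimizer lies in $\mathcal K$ and has $Y=Y_a$.

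By (C1), this iterate has exactly $k$ negative eigenvalues, which are equal and at most $-1$. The method does not stop, and a $k$-balanced gauge adds the cut $\Pi_a$. By induction, the run visits all $2^L$ words. The corresponding master values are at most $1$, so the fraction of the gap closed is at most $3/302$. ∎

**Remark 4.3 (Auxiliary variables).** The auxiliary variables can be rescaled to $[1,2]$ and stored as extra diagonal entries of $X$. This does not change the runs. It gives instances without auxiliary variables, whose order is polynomial in $n$.

## 5. Instantiation

Section 5.1 applies Theorem 4.2 to the $\ell_p$ gauges, and Section 5.2 to arbitrary pairs of gauges. Section 5.3 treats strategies that change or combine gauges.

### 5.1. The $\ell_p$ templates and rank limits

**Corollary 5.1 (Every exponent can win).** *Fix $p\in[1,\infty]$ and an open neighborhood $J$ of $p$ in $[1,\infty]$. For all sufficiently large $n$, there are regular instances of polynomial encoding length, each solved by one $\ell_p$ cut, with the following properties.*

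- **(a)** *On one instance, every $\ell_{p'}$ with $p'\notin J$ needs more than $2^{\lfloor n/4\rfloor-4}$ cuts.*
- **(b)** *For each $2\le k\le n$, there is an instance on which every $\ell_{p'}^{\langle k\rangle}$ with $p'\notin J$ and $p'>1$ needs more than $2^{nk/\log^{21}n}$ cuts. The case $k=n$ is $\ell_{p'}$ itself.*

*Proof.* Take $s=2$ and $y=(2,1)$. By the equality case of Hölder's inequality, the weights of $\ell_{p'}$ are $(1-\zeta(p'),\zeta(p'))$, where

$$
\zeta(p')=\frac1{1+2^{1/(p'-1)}},\qquad\zeta(1)=0,\qquad\zeta(\infty)=\frac12.\tag{5.1}
$$

A rank limit $k\ge2$ gives the same weights. The map $\zeta$ is an increasing homeomorphism from $[1,\infty]$ onto $[0,1/2]$. We can thus choose rational $\bar z$ and $\gamma$, independent of $n$, so that the weights of $p$ are within $\gamma$ of $\bar z$, and those of every $p'\notin J$ are at distance at least $8\gamma$.

For (a), apply Theorem 4.2 to the rank-one counter of length $\lfloor n/4\rfloor-4$. For (b), apply it to the counter of Proposition 3.4 with rank

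$$
k_0=\min\{k,\lfloor n/\log^9n\rfloor\}\ge k/\log^{10}n.
$$

The gauges in (b) are $k_0$-balanced. ∎

Taking $\varepsilon=1$ in Proposition 2.3 completes the table in Section 1. We have not optimized the powers of the logarithm.

**Remark 5.2 (Dynamic rank).** The strategies $\ell_2^{90\%}$ and $\ell_\infty^{90\%}$ of [16, Sec. 6] keep the eigenvalues in $[\lambda_{\min},0.9\lambda_{\min}]$. When all negative eigenvalues are equal, they cut with the projector, which is all that the proof of Theorem 4.2(b) uses. Take $y=(2,1.9)$, $\bar z=(1,0)$, $\gamma=1/10$, and rank $\lfloor n/\log^9n\rfloor$. For large $n$, both strategies then need more than $2^{n^2/\log^{21}n}$ cuts on an instance solved by one eigencut.

### 5.2. Arbitrary symmetric gauges

Proportional gauges generate the same cuts. The next result is a converse.

**Corollary 5.3 (No domination).** *Let $n\ge32$ and $2\le s\le n/8$. Let $\phi$ and $\psi$ be symmetric gauges on $\mathbb R^n$ whose restrictions to the first $s$ coordinates are not proportional. There is a regular instance that $\phi$ solves with one cut and on which $\psi$ needs more than $2^{n/8-3}$ cuts. The encoding length of its coefficients depends on the two gauges.*

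*Proof.* Let $f$ and $g$ be the dual norms of the two restrictions. For $y>0$, the maximizers in (2.1) are the subgradients at $y$ of $f$ and $g$, respectively. Both norms are differentiable almost everywhere.

Suppose that their gradients were proportional almost everywhere on the positive orthant. Euler's identity would give $g\nabla f=f\nabla g$ there. The locally Lipschitz function $f/g$ would then be constant on the orthant. By sign invariance and duality, this contradicts the hypothesis.

So there is a point $y>0$ with distinct coordinates at which the weights $z_\phi$ and $z_\psi$ are unique and different. Permute and scale it so that $s=y_1>\dots>y_s$. Choose a positive rational $\gamma\le\|z_\phi-z_\psi\|_1/9$, and a rational $\bar z\in\Delta_s$ within $\gamma/2$ of $z_\phi$.

Subdifferentials are upper semicontinuous. We may therefore move $y$ to a nearby rational point at which all weights of $\phi$ and $\psi$ lie within $\gamma/2$ of $z_\phi$ and $z_\psi$, respectively. Apply Theorem 4.2 with the rank-one counter of length $\lfloor n/4\rfloor-s-2\ge n/8-3$. ∎

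### 5.3. Adaptive selection and multiple cuts

Call a selection rule *iterate-based* if it chooses each gauge from $C$, $T$, $\varepsilon$, the iterates seen so far, and random bits, without reading the constraints of $\mathcal P_{\rm lin}$. Selection by depth, by violation, or by the spread of the spectrum is of this kind.

**Corollary 5.4 (Iterate-based rules).** *Let $n\ge20$, and let $m$ iterate-based rules be run separately. There is a regular instance of polynomial encoding length, solved by one $\ell_p$ cut for some $p$, on which all $m$ runs need more than $2^{\lfloor n/4\rfloor-4}$ cuts with probability at least $1-m2^{-n}$.*

*Proof.* Apply Theorem 4.2 with the rank-one counter, $y=(2,1)$, $\gamma=2^{-n-5}$, and each of the $2^n$ vectors

$$
\bar z=(1-i2^{-n-1},\ i2^{-n-1}),\qquad 1\le i\le2^n.
$$

By (5.1), each instance is solved by one $\ell_p$ cut for some $p$. The first weights of a rule have the same distribution on all these instances. They lie at distance less than $8\gamma$ from at most one $\bar z$.

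By averaging, there is an instance on which the probability that some rule comes this close is at most $m2^{-n}$. Otherwise Theorem 4.2(b) applies to every run, since every gauge is 1-balanced. ∎

A solver could avoid these instances by trying several cuts and reoptimizing, or by adding one eigencut for each negative eigenvalue. Those eigencuts together imply the cut of every gauge. The last result shows that these stronger strategies fail on another instance.

**Theorem 5.5 (More cuts can be slower).** *For $n\ge20$ there is a regular instance of polynomial encoding length that the eigencut method solves with two cuts. On it, each of the following strategies needs more than $2^{\lfloor n/4\rfloor-4}$ iterations:*

- *adding an eigencut for every negative eigenvalue at each iteration;*
- *adding whichever of the $\ell_1$, $\ell_2$, and $\ell_\infty$ cuts gives the largest next master value.*

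*Proof.* Use the rank-one counter of length $\lfloor n/4\rfloor-4$ and notation (4.1), with $s=2$, $\tau=2/3$, and $y=(2,1)$. Put

$$
X_1=[-e_1e_1^\top,(1,0)],\qquad \mathcal K=\{([Y,\mathbf 1],c):(Y,c)\in\mathcal Q\}.
$$

Let $\mathcal P$ be the convex hull of $\mathcal K$ and the points $(X_0,-2)$, $(X_1,-1)$, $(0,300)$, and $(I,\Lambda+604)$. Embed it by Lemma 4.1. The relevant values are:

| | cost | $q_1^\top Xq_1$ | $q_2^\top Xq_2$ | $X_{11}$ |
|---|---|---|---|---|
| $X_0$ | $-2$ | $-2$ | $-1$ | $-4/3$ |
| $X_1$ | $-1$ | $0$ | $-4/9$ | $-1$ |
| $\mathcal K$ | in $[0,1]$ | $0$ | $0$ | $-1$ |

The first iterate is $X_0$. After the eigencut, weak duality with $W=q_1q_1^\top$ shows that the unique optimizer is $(X_1,-1)$. Its negative eigenspace is spanned by $e_1$. After the second cut, $W=303e_1e_1^\top$ shows that the unique optimizer is the PSD point $(0,300)$.

Suppose instead that the first iteration adds nonnegative combinations of $q_1q_1^\top$ and $q_2q_2^\top$. Suppose also that one of them is $S=(1-\zeta)q_1q_1^\top+\zeta q_2q_2^\top$ with $\zeta\ge1/4$. All these cuts are tight on $\mathcal K$.

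With $W=Z_a+27S$, the cost minus $\langle W,X\rangle$ is at least $25$ at $X_0$, at least $2$ at $X_1$, and at least $300$ at the other two points. On $\mathcal K$ it is at least $c_a$, with equality only if $Y=Y_a$. As in Theorem 4.2(b), the run visits every $Y_a$. Each has a single negative eigenvalue, so all strategies add the same cut there.

The first strategy falls under this case with $\zeta=1$. For the second, the Frobenius and nuclear cuts have $\zeta=1/3$ and $\zeta=1/2$. They give a nonnegative next value, whereas the eigencut gives $-1$, so one of them is chosen. ∎

## 6. Conclusions and future work

The incomparability of templates observed in [16] holds with nearly the largest possible ratios. At inverse-polynomial relative tolerance, an $\ell_p$ template nearly attains its worst-case exponent on instances that another $\ell_p$ template solves with one cut. Up to polylogarithmic factors, that exponent is the order of the matrix times the rank allowed for the separators.

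Our instances use auxiliary variables and coefficients of exponentially different sizes, and we make no claim about their behavior under rounding. It remains open whether comparable separations occur in box-constrained quadratic programming or sparse principal component analysis, and whether the logarithmic losses in Proposition 3.4 can be removed. Our results also leave room for adaptive rules that use the constraints in other ways than those of Theorem 5.5.

## References

[1] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998), pp. 3–44.

[2] M.-F. Balcan, T. Dick, T. Sandholm, and E. Vitercik, *Learning to branch*, in Proc. 35th International Conference on Machine Learning, 2018.

[3] D. Bertsimas and R. Cory-Wright, *On polyhedral and second-order cone decompositions of semidefinite optimization problems*, Oper. Res. Lett., 48 (2020), pp. 78–85.

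[4] J. R. Birge and F. V. Louveaux, *A multicut algorithm for two-stage stochastic linear programs*, European J. Oper. Res., 34 (1988), pp. 384–392.

[5] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer, *Approximation limits of linear programs (beyond hierarchies)*, Math. Oper. Res., 40 (2015), pp. 756–772.

[6] M. Conforti, M. De Santis, M. Di Summa, and F. Rinaldi, *Scanning integer points with lex-inequalities: A finite cutting plane algorithm for integer programming with linear objective*, 4OR, 19 (2021), pp. 531–548.

[7] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res., 46 (2021), pp. 1479–1489.

[8] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, 1993.

[9] J. Justesen, *A class of constructive asymptotically good algebraic codes*, IEEE Trans. Inform. Theory, 18 (1972), pp. 652–656.

[10] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, J. Soc. Ind. Appl. Math., 8 (1960), pp. 703–712.

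[11] M. Laurent and A. Sassano, *A characterization of knapsacks with the max-flow–min-cut property*, Oper. Res. Lett., 11 (1992), pp. 105–110.

[12] G. P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I*, Math. Program., 10 (1976), pp. 147–175.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] N. Nisan and A. Wigderson, *Hardness vs randomness*, J. Comput. System Sci., 49 (1994), pp. 149–167.

[15] M. V. Ramana, *An algorithmic analysis of multiquadratic and semidefinite programming problems*, PhD thesis, Johns Hopkins University, 1993.

[16] A. Sasaki, S. Demassey, and V. Sessa, *Spectral-gauge cuts for semidefinite programming*, arXiv:2607.05935, 2026.

[17] P. Shah, S. S. Dey, and M. Molinaro, *Non-monotonicity of branching rules with respect to linear relaxations*, arXiv preprint, 2024.

[18] M. Turner, T. Koch, F. Serrano, and M. Winkler, *Adaptive cut selection in mixed-integer linear programming*, Open J. Math. Optim., 4 (2023).

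[19] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.

## Appendix A. Proof of Proposition 3.5

We use the standard linear encodings of Boolean circuits (see [19]) and of products [12], and track their error at fractional points.

*Proof of Proposition 3.5.* Let $M$ be a polynomial bound on the entries of the $Y_a$. The numbers in (C3) are rationals of polynomial length, so there is $\kappa=2^{-\operatorname{poly}(n)}$ such that

$$
\langle\Pi_{a^j},Y_a\rangle\le-\kappa(1-a_j)\qquad\text{for all }a\text{ and }j.\tag{A.1}
$$

Start with variables $x\in[0,1]^L$ and $Y\in\mathbb S^d$, subject to $Y_{11}=-1$ and $|Y_{uv}|\le M$.

*Inequalities that depend on a prefix.* Fix $0\le j\le L$. Let $f_w$, $w\in\{0,1\}^j$, be affine functions of $(x,Y)$ whose rational coefficients are computable from $w$ in polynomial time. Assume that $f_w(a,Y_a)\le0$ whenever $a$ begins with $w$. We claim that polynomially many further variables and inequalities, satisfiable at every $(a,Y_a)$, imply

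$$
f_w(x,Y)\le\Lambda_0\sum_{i\le j}|x_i-w_i|\qquad\text{for all }w,\tag{A.2}
$$

with $\Lambda_0=2^{\operatorname{poly}(n)}$.

It suffices to prove this for a positive integer multiple of each $f_w$, so we may assume integer coefficients. Their binary expansions give

$$
f_w=\sum_lg_l(w)h_l,
$$

with polynomially many terms. Each $h_l$ is a fixed signed power of two times either a coordinate of $(x,Y)$ or the constant 1. Hence $|h_l|\le M'=2^{\operatorname{poly}(n)}$. The bits $g_l(w)$ are the outputs of a circuit of $N=\operatorname{poly}(n)$ NAND gates, constructible in polynomial time.

Feed $x_1,\dots,x_j$ and the constant 1 to this circuit. For each gate with inputs $g'$ and $g''$, introduce a variable $g$ subject to

$$
\max\{1-g',1-g''\}\le g\le\min\{1,2-g'-g''\}.
$$

Compare these variables with the gate values on input $w$. Checking the cases $g(w)=0$ and $g(w)=1$ gives

$$
|g-g(w)|\le|g'-g'(w)|+|g''-g''(w)|.
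$$

Every gate therefore has error at most $2^N\sum_{i\le j}|x_i-w_i|$.

Next, introduce variables $\pi_l$ subject to

$$
\pi_l\ge-M'g_l,\qquad\pi_l\ge h_l-M'(1-g_l),\qquad\sum_l\pi_l\le0.
$$

These constraints bound every $\pi_l$. At $(a,Y_a)$, with $w$ the prefix of $a$, they hold with $\pi_l=g_l(w)h_l$. At any feasible point and for any $w$, they imply

$$
g_l(w)h_l\le\pi_l+M'|g_l-g_l(w)|.
$$

Summing over $l$ proves (A.2).

*The polytope.* Apply the claim, with a common $\Lambda_0$, to the following families.

- For each $j\in[L]$, take $f_w=\langle\Pi_{(w,0,1,\dots,1)},Y\rangle+\kappa(1-x_j)$, with $w\in\{0,1\}^{j-1}$. The hypothesis of the claim is (A.1).
- For each entry $(u,v)$ and each sign, take $f_w=\pm(Y-Y_w)_{uv}$, with $w\in\{0,1\}^L$.

Put $\Theta=2+4\Lambda_0/\kappa$ and $c=\sum_j\Theta^{-j}x_j\in[0,1]$. Let $\mathcal Q$ be the projection of the resulting system onto $(Y,c)$. Property (i) holds with $c_a=\sum_j\Theta^{-j}a_j$.

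*The certificate.* Fix $a$, and define

$$
Z_a=\frac2\kappa\sum_{j:\,a_j=1}\Theta^{-j}\Pi_{a^j}.
$$

Each word $a^j$ in this sum precedes $a$, and $\operatorname{tr}Z_a\le\Lambda:=2k/\kappa$.

Write $r_j=|x_j-a_j|$. When $a_j=1$, inequality (A.2) for the first family gives

$$
\langle\Pi_{a^j},Y\rangle\le-\kappa r_j+\Lambda_0\sum_{i<j}r_i.
$$

Since $c-c_a=\sum_{j:\,a_j=0}\Theta^{-j}r_j-\sum_{j:\,a_j=1}\Theta^{-j}r_j$, we obtain

$$
c-c_a-\langle Z_a,Y\rangle\ \ge\ \sum_j\Theta^{-j}r_j-\frac{2\Lambda_0}{\kappa(\Theta-1)}\sum_i\Theta^{-i}r_i\ \ge\ \frac12\sum_j\Theta^{-j}r_j.
$$

The right-hand side is nonnegative and vanishes only if $x=a$. In that case (A.2) for the second family forces $Y=Y_a$. This proves (ii). ∎
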